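# The price of accuracy in two-stage distributionally robust MPC: a conditionally tight exponent for stagewise transport weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-stage distributionally robust model predictive control (TSDR-MPC) penalizes constraint violations and measures Wasserstein transport in the space of constraint outputs. This paper determines how the cost of solving its online problem depends on the plant. Let $r$ be the dimension of the subspace reachable by the disturbance, minus the number of disturbance channels. Fix a rational model with positive definite costs and with disturbance and constraint matrices of full column rank. Given stagewise transport weights and a ball of admissible input sequences, the problem can be solved to relative accuracy $\delta$ in time $\delta^{-r/2}$ times a polynomial in the instance length and $\log(1/\delta)$. For every such plant with $r\ge1$ and a two-sided bound on a generic output, the problem is NP-hard, and the exponent $r/2$ cannot be lowered unless the Strong Exponential Time Hypothesis fails. These lower bounds treat the stagewise transport and penalty weights as part of the instance.

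## I. Introduction

Model predictive control (MPC) solves an optimization problem at every sampling instant, so the choice of an uncertainty model is also a choice of computational cost. Wasserstein ambiguity sets are attractive in this respect because they often lead to finite convex programs [2].

Zheng, Huang and Zhu [1] recently introduced TSDR-MPC. A second-stage linear program prices the violations of the state constraints, and the transport cost compares two disturbance sequences through their effect on the constraint outputs. Their cutting-plane algorithm repeatedly maximizes a convex quadratic over a box with $2^{Nn_c}$ vertices, where $N$ is the horizon and $n_c$ is the number of constraints per stage. No running-time bound is given. We ask which plants make this problem easy, and how hard it is for the others.

The general theory does not answer this question. Two-stage Wasserstein problems are NP-hard in general and admit copositive reformulations [3]. They are also solved by generating cuts or extreme points [4], [5], while the oracle method of [6] enumerates pairs of pieces of the loss. Losses that are additive over the disturbance stages are tractable [2, Sec. 6.1], but in MPC a disturbance affects all later stages. Nonconvex quadratic programs have been studied under fixed rank [7], few nonconvex directions [8], and bounded treewidth [9]. The matrix that arises here is typically dense, and its rank grows with $N$.

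The closest methods come from max-plus approximation, which represents semiconvex functions by maxima of quadratics [10], [11], and from dynamic programming with discrete Legendre transforms [12], [13]. We use both ideas. An exponent of half the dimension is familiar there and in the approximation of convex bodies [14], where it counts the pieces of a representation. Here the task is to identify the relevant dimension, to attain the exponent for arbitrarily ill-conditioned data, and to prove a lower bound against all algorithms.

The answer depends on the integer $r=\operatorname{rank}[D,AD,\dots,A^{n_x-1}D]-\operatorname{rank}D$. Under Assumptions 1 and 2 below, we make three contributions.

1) **Approximation scheme.** Relative accuracy $\delta$ is reached in time $\delta^{-r/2}$ times a polynomial in the instance length and $\log(1/\delta)$ (Theorem 1).

2) **Exact reformulation.** If $r=0$, the problem is an explicit convex program with $O(N)$ constraints per sample (Corollary 1). This covers the plant simulated in [1].

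3) **Matching lower bound for each plant.** If $r\ge1$ and a generic output is bounded on both sides, the problem with stage-dependent weights is NP-hard. The exponent $r/2$ is then optimal under the Strong Exponential Time Hypothesis, or SETH (Theorem 2).

Section II states the problem, Section III develops the algorithm, and Section IV proves the lower bounds. Section V treats the double integrator, and Section VI concludes.

## II. Problem Statement

### A. System Dynamics

Consider $x_{t+1}=Ax_t+Bu_t+Dw_t$, with $x_t\in\mathbb R^{n_x}$, $w_t\in\mathbb R^{n_w}$, $u_t\in\mathcal U$, and $n_c$ soft constraints $F_0x_t+G_0\le0$. The prediction $\bar x=(x_1,\dots,x_N)$ from the current state $x_0$ is
$$\bar x=\bar Ax_0+\bar B\bar u+\bar D\bar w.$$
With the second-stage program eliminated, the cost in [1] is
$$L(\bar u,\bar x)=\|x_0\|_Q^2+\|\bar u\|_{\bar R}^2+\|\bar x\|_{\bar Q}^2+\sum_{t=1}^Nh_t^T(F_0x_t+G_0)^+ . \tag{1}$$
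Here $h_t\ge0$, $\bar R=\operatorname{diag}(R,\dots,R)$ and $\bar Q=\operatorname{diag}(Q_1,\dots,Q_N)=\operatorname{diag}(Q,\dots,Q,P)$.

**Assumption 1.** The *model* $(A,B,D,F_0,G_0,Q,R,P,\mathcal U)$ is fixed and rational. The matrices $D$ and $F_0$ have full column rank, $Q,R,P\succ0$, and $\mathcal U$ is a polytope with the origin in its interior.

The condition on $F_0$ holds whenever the state constraints define a nonempty bounded set. The matrix $P$ may be a rounded Riccati solution.

### B. Ambiguity Set

Let $F=\operatorname{diag}(F_0,\dots,F_0)$ and $C\succ0$. Moving $\bar w'$ to $\bar w$ displaces the prediction by $\Delta=\bar D(\bar w-\bar w')$ and costs
$$c(\Delta)=\tfrac12\|F\Delta\|_C^2=\tfrac12\|\bar w-\bar w'\|_{C_s}^2,\qquad C_s=(F\bar D)^TCF\bar D\succ0 .$$
The ambiguity set $\mathcal P$ consists of the distributions within optimal transport cost $\varepsilon>0$ of the empirical distribution of samples $\bar w^1,\dots,\bar w^n$. The TSDR-MPC problem is
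$$J^*=\min_{\bar u\in\mathcal U'}J(\bar u),\qquad J(\bar u)=\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}\,L(\bar u,\bar x). \tag{2}$$
The set $\mathcal U'$ contains those $\bar u\in\mathcal U^N$ whose disturbance-free terminal state has squared norm at most $l_c\|x_0\|^2$.

The possible displacements form the subspace
$$\mathcal S=\operatorname{im}\bar D=\{\Delta:\ \Delta_t-A\Delta_{t-1}\in\operatorname{im}D,\ 1\le t\le N\},\qquad \Delta_0=0 .$$
With $\mathcal R=\operatorname{im}[D,AD,\dots,A^{n_x-1}D]$, we call
$$r=\dim\mathcal R-n_w$$
the *memory* of the plant. It vanishes exactly when $A\operatorname{im}D\subseteq\operatorname{im}D$.

**Lemma 1.** There are integers $d_1\ge\dots\ge d_{n_w}\ge0$ with sum $r$, and a rational basis $(\xi^i_k)$ of $\mathcal R$, such that for every $N$ the space $\mathcal S$ consists of the sequences
$$\Delta_t=\sum_{i=1}^{n_w}\sum_{k=0}^{d_i}v^i_{t-k}\,\xi^i_k . \tag{3}$$
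The scalars $v^i_t$ are arbitrary for $t\ge1$ and zero for $t\le0$.

*Proof.* The space $\mathcal S$ is unchanged by feedback $A\mapsto A+DK$ and by a change of disturbance coordinates. These operations and a change of basis bring the restriction of $(A,D)$ to $\mathcal R$ into Brunovský form [15], using rational arithmetic only. That form is a direct sum of $n_w$ shift registers, whose lengths we denote by $d_i+1$. ∎

### C. The Computational Problem

An *instance* consists of rational data $(N,x_0,l_c,\varepsilon,h,C,\bar w^1,\dots,\bar w^n)$.

**Assumption 2.** The transport weight is stagewise, that is, $C=\operatorname{diag}(C_1,\dots,C_N)$. The instance also specifies a rational ball of positive radius contained in $\mathcal U'$.

Thus $c(\Delta)=\frac12\sum_t\|\Delta_t\|^2_{W_t}$, where $W_t=F_0^TC_tF_0$. The choice $C=I$ made in the simulations of [1] is stagewise.

Let $\delta\le1$ be a power of $1/2$. A *$\delta$-solution* is a pair $(\hat u,\hat J)$ with
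$$\hat u\in\mathcal U',\qquad J(\hat u)\le\hat J\le(1+\delta)J^* .$$
Time is counted in bit operations. The symbol $\mathrm{poly}$ denotes a polynomial in the instance length and $\log(1/\delta)$, which may depend on the model. The instance length is at least $N$.

## III. Tractable Approximation of TSDR-MPC

We first show that the past and the future of the separation problem interact through only $r$ numbers. We then discretize these numbers and use the resulting routine in a cutting-plane method.

### A. Memory of the separation problem

Put $\bar x^\sigma=\bar Ax_0+\bar B\bar u+\bar D\bar w^\sigma$. The loss is continuous, the transport cost is continuous and positive definite, and $\varepsilon>0$. Strong duality [16, Thm. 1] therefore gives $J(\bar u)=\inf_{\gamma\ge0}\Psi(\bar u,\gamma)$, where
$$\Psi=\varepsilon\gamma+\frac1n\sum_{\sigma=1}^n\phi^\sigma,\qquad \phi^\sigma(\bar u,\gamma)=\sup_{\Delta\in\mathcal S}\big[L(\bar u,\bar x^\sigma+\Delta)-\gamma c(\Delta)\big]. \tag{4}$$
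Each $\phi^\sigma$ is nonnegative, jointly convex, and nonincreasing in $\gamma$. Let
$$H_\gamma=\gamma C_s-2\bar D^T\bar Q\bar D,$$
and let $\underline\gamma>0$ be the least $\gamma$ with $H_\gamma\succeq0$. Then $\Psi=\infty$ for $\gamma<\underline\gamma$. For $\gamma>\underline\gamma$, define $\langle y,y'\rangle=y^TH_\gamma^{-1}y'$, with norm $|y|_\gamma$.

A *vertex* is a sequence $\pi=(\pi_1,\dots,\pi_N)$ with $\pi_{t,i}\in\{0,h_{t,i}\}$. Define $L_\pi$ and $\phi^\sigma_\pi$ by replacing $h_t^T(\cdot)^+$ with $\pi_t^T(\cdot)$ in (1) and (4). Each $\phi_\pi^\sigma$ is jointly convex, and $\phi^\sigma=\max_\pi\phi^\sigma_\pi$. This maximization is the separation problem of [1].

Let $\bar D_t$ be block row $t$ of $\bar D$, and put $y_t=y_t(\pi_t)=\bar D_t^TF_0^T\pi_t$. Completing the square yields
$$\phi^\sigma_\pi=L_\pi(\bar u,\bar x^\sigma)+\tfrac12\Big|2\bar D^T\bar Q\bar x^\sigma+\sum_ty_t\Big|_\gamma^2=\sum_tb_t(\pi_t)+\sum_{\tau<t}\langle y_\tau,y_t\rangle, \tag{5}$$
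where the $b_t$ collect the terms that involve at most one $\pi_t$.

Let $\mathcal Y_t=\operatorname{im}\bar D_t^T$. Let $E_t$ be the projector onto $\mathcal Y_{t+1}+\dots+\mathcal Y_N$ that is orthogonal for $\langle\cdot,\cdot\rangle$. Define
$$\mathcal I_t=E_t(\mathcal Y_1+\dots+\mathcal Y_t),\qquad \mathcal I_0=\mathcal I_N=\{0\}.$$

**Lemma 2.** Under Assumptions 1 and 2, $\dim\mathcal I_t\le r$ for all $t$ and all $\gamma>\underline\gamma$.

*Proof.* Let $1\le t<N$, $y=\sum_{\tau\le t}\bar D_\tau^Tp_\tau$ and $\Delta=\bar DH_\gamma^{-1}y$. Since $\langle y,\bar D_\tau^Tp\rangle=p^T\Delta_\tau$, we have $E_ty=0$ if $\Delta_\tau=0$ for all $\tau>t$.

Suppose that $\Delta_{t+1}\in\operatorname{im}D$. Then $\Delta'=(0,\dots,0,\Delta_{t+1},\dots,\Delta_N)$ lies in $\mathcal S$, say $\Delta'=\bar Dw$. We have $H_\gamma=\bar D^T\Omega\bar D$ with the block-diagonal matrix $\Omega=\gamma F^TCF-2\bar Q$. Hence
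$$w^TH_\gamma w=\Delta'^T\Omega\Delta'=\Delta'^T\Omega\Delta=w^Ty=\sum_{\tau\le t}p_\tau^T\Delta'_\tau=0 ,$$
so $\Delta'=0$. Thus $E_t$ vanishes on the kernel of the linear map $y\mapsto\Delta_{t+1}\in\mathcal R/\operatorname{im}D$, whose target has dimension $r$. ∎

The constraint-space transport cost is what makes $\Omega$ block diagonal. When $r=0$, the stages decouple completely.

**Corollary 1.** Under Assumptions 1 and 2 with $r=0$, for $\gamma>\underline\gamma$,
$$\begin{aligned}\phi^\sigma={}&\|x_0\|_Q^2+\|\bar u\|^2_{\bar R}+\|\bar x^\sigma\|^2_{\bar Q}\\&+\sum_t\max_{\pi_t}\Big\{\pi_t^T(F_0x_t^\sigma+G_0)+\tfrac12\big\|D^T(2Q_tx_t^\sigma+F_0^T\pi_t)\big\|^2_{[D^T(\gamma W_t-2Q_t)D]^{-1}}\Big\}.\end{aligned}$$
Hence (2) is a convex program with at most $nN2^{n_c}$ matrix-fractional epigraph constraints, each of fixed order.

*Proof.* Here $\mathcal S=(\operatorname{im}D)^N$, so (4) splits into $N$ independent maximizations. Complete the square in each. ∎

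### B. Approximate separation

For $r\ge1$, one could round the $r$-dimensional summary of the past at every stage. The resulting error bound is of first order in the mesh and leads to $\delta^{-r}$ grid points. We instead introduce auxiliary variables over which (5) is an unconstrained maximum with bounded curvature, whatever the conditioning of $C$. Rounding these variables has only a second-order effect.

**Proposition 1.** Let Assumptions 1 and 2 hold, and let $\bar u$ and $\gamma>\underline\gamma$ be rational of length $\mathrm{poly}$. In time $\delta^{-r/2}\,\mathrm{poly}$ one can find a vertex $\hat\pi$ such that
$$\phi^\sigma_{\hat\pi}(\bar u,\gamma)\ge\phi^\sigma_\pi(\bar u,\gamma)-\frac\delta{12}\max_t|y_t(\pi_t)|_\gamma^2\qquad\text{for every vertex }\pi. \tag{6}$$

The proof is in Appendix A. The error in (6) need not be small relative to $\phi^\sigma$, but a slight increase of $\gamma$ absorbs it.

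**Lemma 3.** If $\gamma\ge(1+\delta)\underline\gamma$ and $\hat\pi$ satisfies (6), then
$$(1+\delta)\,\phi^\sigma_{\hat\pi}(\bar u,\gamma)\ge\phi^\sigma\big(\bar u,(1+\delta)\gamma\big).$$

The proof is in Appendix B.

### C. Cutting-plane algorithm

We use the central-cut ellipsoid method in the following form [17, Thm. 3.2.1]. Suppose that a closed convex set lies in a known ball and that every query point is answered by a valid cut through that point. Then, in polynomial time and with queries of polynomial length, the method certifies that the volume of the set is below a prescribed rational threshold. Its use with approximate separation goes back to [18].

The domain $\mathcal Z$ and the threshold in Algorithm 1 are specified in the proof of Theorem 1.

**Algorithm 1** (test of a level $\lambda$). Run the ellipsoid method on $\{(\bar u,\gamma)\in\mathcal Z:\Psi\le\lambda\}$, and treat each query as follows.

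1. If the query is outside $\mathcal Z$, cut with a violated constraint.
2. Otherwise, compute $\hat\pi^\sigma$ for each sample by Proposition 1, and set $\hat\Psi=\varepsilon\gamma+\frac1n\sum_\sigma\phi^\sigma_{\hat\pi^\sigma}$.
3. If $\hat\Psi\le\lambda$ at the query, accept $\bar u$ and stop. Otherwise, cut with $\nabla\hat\Psi$.
4. Reject if this gradient is zero or the volume falls below the threshold.

**Theorem 1.** Under Assumptions 1 and 2, a $\delta$-solution of (2) can be computed in time $\delta^{-r/2}\,\mathrm{poly}$.

*Proof.* By bisection with exact definiteness tests of $H_\gamma$, compute a rational
$$\gamma_-\in[(1+\delta)\underline\gamma,\ (1+\delta)^2\underline\gamma].$$
Then $J_-=\varepsilon\gamma_-/4$ satisfies $J_-\le\varepsilon\underline\gamma\le J^*$. From (5) and $H_{\gamma_-}\succeq\delta\underline\gamma C_s$, compute a strict upper bound $J_+$ for $\Psi(\cdot,\gamma_-)$ on $\mathcal U^N$. All these numbers have length $\mathrm{poly}$. Put
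$$\mathcal Z=\mathcal U'\times[\gamma_-,4J_+/\varepsilon],\qquad \Psi_*=\min_{\mathcal Z}\Psi .$$
The interval has length at least $3\gamma_-$. Since the $\phi^\sigma$ are nonincreasing in $\gamma$, we have $\Psi\le5J_+$ on $\mathcal Z$.

If $\bar u\in\mathcal U'$ and $\Psi(\bar u,\gamma)<J_+$, then $\underline\gamma\le\gamma\le J_+/\varepsilon$. Multiplying $\gamma$ by $(1+\delta)^2$ moves the pair into $\mathcal Z$ and increases $\Psi$ by at most that factor. Hence
$$J^*\le\Psi_*\le(1+\delta)^2J^* .$$

The cuts in Algorithm 1 are valid because $\hat\Psi$ is a convex minorant of $\Psi$. If the algorithm accepts, Lemma 3 gives
$$J(\bar u)\le\Psi(\bar u,(1+\delta)\gamma)\le(1+\delta)\hat\Psi(\bar u,\gamma)\le(1+\delta)\lambda. \tag{7}$$

Suppose that $\lambda\ge(1+\delta)\Psi_*$. By convexity, the level set contains the copy of $\mathcal Z$ contracted toward a minimizer with ratio $\delta J_-/(5J_+)$. By Assumption 2, the volume of this copy exceeds a computable number $2^{-\mathrm{poly}}$, which we take as the threshold. The algorithm must then accept.

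Bisection of $[0,10J_+]$ to width $\delta J_-$ therefore finds an accepted level
$$\lambda\le(1+\delta)\Psi_*+\delta J_-\le(1+\delta)^4J^* .$$
By (7), the accepted input satisfies $J(\bar u)\le\hat J:=(1+\delta)\lambda\le(1+\delta)^5J^*$. Running the procedure with $\delta/8$ in place of $\delta$ gives a $\delta$-solution. It makes $\mathrm{poly}$ calls to Proposition 1. ∎

## IV. Complexity Analysis

We now show that the weights can make all $r$ memory coordinates matter. Assume that $r\ge1$ and that $F_0$ has two rows $f^T$ and $-f^T$ with
$$f^T\xi^1_0\ne0,\qquad f^T\xi^1_{d_1}\ne0 . \tag{8}$$
This condition excludes only two hyperplanes of outputs, which depend on $(A,D)$ alone.

The first step removes the control and the quadratic cost by scaling. For weights $\lambda_t\ge0$, let
$$\mu=\max\Big\{\sum_t\lambda_t|f^T\Delta_t|:\ \Delta\in\mathcal S,\ 2c(\Delta)\le1\Big\}. \tag{9}$$

**Lemma 4.** Given rational $C_t\succ0$, $\lambda_t\ge0$ and $\kappa>0$, one can construct in polynomial time an integer $S$ and an instance with these $C_t$ such that $|J^*/S^3-\mu|\le\kappa$. The instance satisfies Assumption 2 and has the single sample $\bar w^1=0$.

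The second step imposes $r$ global linear equations through conditions that each involve only one stage.

**Proposition 2.** Let (8) hold, and let $q_1,\dots,q_m\in\mathbb Z^r$ be nonzero. In polynomial time one can construct a horizon $N=O(m)$, stages $t_1<\dots<t_m$ and rational matrices $\Theta_t$ such that $\Delta\mapsto\zeta=(f^T\Delta_{t_j})_{j\le m}$ is a bijection from
$$\mathcal S_0=\{\Delta\in\mathcal S:\Theta_t\Delta_t=0\ \ \forall t\}\quad\text{onto}\quad\mathcal K=\Big\{\zeta\in\mathbb R^m:\sum_j\zeta_jq_j=0\Big\}.$$

The proofs are in Appendices C and D.

We reduce from Subset Sum, which asks whether some of $k$ given positive integers add up to a target $T$. It is NP-complete [19]. Under SETH, it cannot be solved in time $T^{1-\alpha}2^{o(k)}$ for any $\alpha>0$ [20]. The encoding of a partition problem as norm maximization is a classical idea [21].

**Theorem 2.** Fix any model satisfying Assumption 1, $r\ge1$ and (8), and consider its instances satisfying Assumption 2.

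(a) Unless P = NP, no algorithm computes $\delta$-solutions in time $\mathrm{poly}$.

(b) Under SETH, no algorithm computes them in time $\delta^{-r/2+\alpha}\,\mathrm{poly}$, for any $\alpha\in(0,r/2)$.

Both statements hold with a single sample equal to zero.

*Proof.* Take a Subset Sum instance with all items at most $T$. Let $\beta=\lfloor T^{1/r}\rfloor+1$, and let $q_j\in\{0,\dots,\beta-1\}^r$ list the base-$\beta$ digits of item $j$. A subset is a solution exactly when its vectors add up to some
$$\bar q\in\{0,\dots,k\beta-1\}^r\quad\text{with}\quad\sum_i\bar q_i\beta^{i-1}=T .$$
Each $\bar q_i$ is determined modulo $\beta$ by its predecessors. So there are at most $k^r$ such vectors, and we try them all.

For a given $\bar q$, append $q_{k+1}=\sum_{j\le k}q_j-2\bar q$, unless it is zero. This gives $m\le k+1$ vectors. A subset with sum $\bar q$ exists exactly when
$$\sum_js_jq_j=0\quad\text{for some }s\in\{-1,1\}^m. \tag{10}$$
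Indeed, after normalizing $s_{k+1}=1$, the equation reads $\sum_{j\le k}(1+s_j)q_j=2\bar q$.

Put $\Xi=\sum_j\|q_j\|^2=O(k^2\beta^2)$ and $\kappa=1/(2m\Xi)$. Define
$$\mu_0=\max\{\|\zeta\|_1:\zeta\in\mathcal K,\ \|\zeta\|\le1\}=\max_{s\in\{-1,1\}^m}\sqrt{m-\operatorname{dist}(s,\mathcal K)^2}.$$
If (10) holds, then $\mu_0=\sqrt m$. Otherwise, every $s$ satisfies
$$1\le\Big\|\sum_js_jq_j\Big\|\le\sqrt\Xi\,\operatorname{dist}(s,\mathcal K),$$
and hence $\mu_0\le\sqrt m(1-\kappa)$.

Apply Proposition 2. Let $\lambda_t=1$ at the stages $t_j$ and $\lambda_t=0$ elsewhere. With $F_0^\dagger=(F_0^TF_0)^{-1}F_0^T$ and a large integer $M$, set
$$W_t=\lambda_tff^T+M^2\Theta_t^T\Theta_t+M^{-2}I,\qquad C_t=(F_0^\dagger)^TW_tF_0^\dagger+I-F_0F_0^\dagger .$$
Then $C_t\succ0$ and $F_0^TC_tF_0=W_t$.

By Cramer's rule, there is a computable $M_0$ of polynomial length, independent of $M$, such that
$$\|\Delta\|\le M_0\|\zeta\|\ \text{ on }\mathcal S_0,\qquad \operatorname{dist}(\zeta,\mathcal K)^2\le M_0^2\sum_t\|\Theta_t\Delta_t\|^2\ \text{ on }\mathcal S .$$
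The first bound gives $\mu\ge\mu_0(1+M_0^2/M^2)^{-1/2}$. By the second, a feasible point of (9) has $\|\zeta\|\le1$ and $\operatorname{dist}(\zeta,\mathcal K)\le M_0/M$. Projecting $\zeta$ onto $\mathcal K$ then gives $\mu\le\mu_0+\sqrt mM_0/M$.

Choosing $M$ of polynomial length and applying Lemma 4, we obtain an instance with $|J^*/S^3-\mu_0|\le\kappa/8$. Its length is polynomial in $k$ and $\log T$. Take $\delta\in(\kappa/16,\kappa/8]$. Any $\delta$-solution satisfies
$$\hat J/S^3\ge\sqrt m\,(1-\kappa/8)\ \text{ if (10) holds},\qquad \hat J/S^3\le\sqrt m\,(1-3\kappa/4)\ \text{ otherwise}.$$
It therefore decides (10), which proves (a).

Finally, $1/\delta=O(k^3T^{2/r})$. An algorithm as in (b) would solve Subset Sum in time $T^{1-2\alpha/r}$ times a polynomial in $k$ and $\log T$, contradicting [20]. ∎

The transport weights in this proof vary with the stage and are ill-conditioned. NP-hardness does not depend on either feature.

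**Proposition 3.** In any model satisfying Assumption 1 with $r\ge1$, the state constraints can be replaced by a fixed symmetric polytope for which Theorem 2(a) holds with $C=I$. The penalty weights $h_t$ remain stage-dependent.

The proof is in Appendix E.

## V. Example

The simulations in [1] use a double integrator with two-sided bounds on position and velocity:
$$A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}1/2\\1\end{bmatrix},\qquad D=I .$$
Here $r=0$. For $N=3$ and $n=10$, Corollary 1 replaces $10\cdot2^{12}$ sample–vertex pairs by $480$ convex constraints. This number grows linearly with $N$.

Now let the disturbance be a force, so that $D=B$. Then $r=1$, and (3) holds with $\xi_0^1=(1/2,1)^T$ and $\xi_1^1=(1/2,-1)^T$, because $A\xi^1_0-\xi^1_1=2B$ and $A\xi^1_1=-B$. Both position and velocity satisfy (8). With the same box and stagewise tunable weights, the problem is NP-hard, and $\delta^{-1/2}$ is the optimal power under SETH. Removing a disturbance channel has made the problem harder.

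For a chain of $k$ integrators driven by one disturbance at its input, $r=k-1$ and the exponent is $(k-1)/2$.

## VI. Conclusion

Under Assumptions 1 and 2, the cost of accuracy in TSDR-MPC is governed by the number $r$ of directions that the disturbance reaches only indirectly. The exponent $r/2$ is always attainable. Under SETH, it is optimal for every plant with $r\ge1$ and a generic two-sided constraint.

These are worst-case statements about the online problem and make no claim about the closed loop. The polynomial factor has not been optimized, and its degree grows with $r$. For $r\ge1$, the optimal exponent under the restriction $C=I$ remains open.

## Appendix

### A. Proof of Proposition 1

If $r=0$, the cross terms in (5) vanish and each $b_t$ is maximized separately. Let $r\ge1$, and write $|\cdot|$ for $|\cdot|_\gamma$.

*1) An exact chain representation.* Since $E_tE_{t-1}=E_t$, the projector $E_t$ restricts to a map $\Lambda_t:\mathcal I_{t-1}\to\mathcal I_t$ of norm at most one. Denote its adjoint by $\Lambda_t^*$. For a vertex $\pi$, put
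$$e_t=E_ty_t,\qquad a_t=E_t\sum_{\tau\le t}y_\tau,$$
and let $\rho_t$ be the orthogonal projection of $y_t$ onto $\mathcal I_{t-1}$. The vectors $e_t$ and $\rho_t$ depend only on $\pi_t$. Since $E_{t-1}y_t=y_t$, equation (5) becomes
$$\phi^\sigma_\pi=\sum_t\big(b_t+\langle\rho_t,a_{t-1}\rangle\big),\qquad a_t=\Lambda_ta_{t-1}+e_t,\quad a_0=0 .$$

Let $\theta_t=N-t$ and $\Sigma_t=\theta_{t-1}I-\theta_t\Lambda_t^*\Lambda_t\succeq I$. For $z_t\in\mathcal I_t$, define
$$\chi_t=z_{t-1}-\rho_t-\Lambda_t^*(z_t-\theta_te_t),$$
$$g_t(\pi_t,z_{t-1},z_t)=b_t+\langle e_t,z_t\rangle-\tfrac{\theta_t}2|e_t|^2-\tfrac12\langle\chi_t,\Sigma_t^{-1}\chi_t\rangle .$$
We claim that
$$\max_{z_1,\dots,z_{t-1}}\sum_{\tau\le t}g_\tau=\sum_{\tau\le t}\big(b_\tau+\langle\rho_\tau,a_{\tau-1}\rangle\big)+\langle a_t,z_t\rangle-\tfrac{\theta_t}2|a_t|^2. \tag{11}$$
This is trivial for $t=0$. In the induction step, write $a=a_{t-1}$. The expression
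$$\langle a,z_{t-1}\rangle-\tfrac{\theta_{t-1}}2|a|^2-\tfrac12\langle\chi_t,\Sigma_t^{-1}\chi_t\rangle$$
is maximized over $z_{t-1}$ at $\chi_t=\Sigma_ta$, with value
$$\langle\rho_t,a\rangle+\langle\Lambda_ta,z_t-\theta_te_t\rangle-\tfrac{\theta_t}2|\Lambda_ta|^2 .$$
Adding the remaining terms of $g_t$ gives (11). Taking $t=N$ shows that $\phi^\sigma_\pi=\max_z\sum_tg_t$.

*2) Range and rounding.* Let $\varrho=\max_t|y_t|$. At the maximizer, the relation $\chi_t=\Sigma_ta_{t-1}$ reads
$$z_{t-1}-\theta_{t-1}a_{t-1}=\rho_t+\Lambda_t^*(z_t-\theta_ta_t).$$
Hence $|z_t-\theta_ta_t|\le(N-t)\varrho$. Since $|a_t|\le t\varrho$, it follows that $|z_t|\le N^2\varrho$.

Over all vertices, $\varrho$ takes at most $N2^{n_c}$ values, and we make one run for each. If $\varrho=0$, all grids below are $\{0\}$ and there is no error. Otherwise, choose a power of two $\eta$ with
$$\delta\varrho^2/4<12Nr\eta^2\le\delta\varrho^2 .$$
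Gram–Schmidt orthogonalization and scaling give each $\mathcal I_t$ a rational orthogonal basis with norms in $[1/2,1]$. Restrict the coordinates of $z_t$ to multiples of $\eta$ of absolute value at most $2N^2\varrho+\eta$. Each coordinate then has $K=O(N^{5/2}\delta^{-1/2})$ values.

Rounding the maximizer moves each $z_t$ by at most $\sqrt r\eta/2$, and each $\chi_t$ by at most $\sqrt r\eta$. The gradient of the quadratic $\sum_tg_t$ vanishes at the maximizer, and $\Sigma_t^{-1}\preceq I$. The loss is therefore at most $Nr\eta^2/2$.

*3) Transitions in nearly linear time.* Let $p'$ and $p$ be the coordinates of $z_{t-1}$ and $z_t$, padded to length $r$ by unused coordinates. The only term of $g_t$ that couples them is
$$\langle\Lambda_t^*z_t,\Sigma_t^{-1}z_{t-1}\rangle=p^T\Gamma p',\qquad|\Gamma_{ij}|\le1 .$$
After reordering the entries of $p$, Gaussian elimination with partial pivoting gives $\Gamma=T_1^TT_2$. Both factors are upper triangular, with entries bounded by $2^r$. Now
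$$p^T\Gamma p'=\max_{\omega\in\mathbb R^r}\big[\omega^TT_1p+\omega^TT_2p'-\tfrac12\|\omega\|^2\big]-\tfrac12\|T_1p\|^2-\tfrac12\|T_2p'\|^2 .$$
The maximizer $T_1p+T_2p'$ has size $O(K\eta)$. Restricting $\omega$ to a grid of mesh $\eta$ with $O(K)$ values per coordinate loses at most $r\eta^2/8$ per stage.

For each $\pi_t$, a dynamic programming step now consists of pointwise additions and two transforms, from $p'$ to $\omega$ and from $\omega$ to $p$. The first transform is
$$V\ \longmapsto\ \max_{p'}\big[V(p')+\omega^TT_2p'\big].$$
The coefficient of $p'_j$ depends only on $\omega_1,\dots,\omega_j$. We can therefore exchange $p'_j$ for $\omega_j$ in the table, in the order $j=1,\dots,r$. With the other $r-1$ indices fixed, an exchange evaluates the upper envelope of $O(K)$ lines at $O(K)$ points. This takes $O(K\log K)$ operations. The second transform is treated in the same way, in reverse order. A stage thus costs $O(K^r\log K)$ operations.

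*4) Conclusion.* Each run maximizes the discretized objective exactly, and backtracking recovers a vertex. The discretized value of a vertex never exceeds $\phi^\sigma_\pi$. In the run for its own $\varrho$, that value is at least
$$\phi^\sigma_\pi-Nr\eta^2\ge\phi^\sigma_\pi-\delta\varrho^2/12 .$$
The best vertex over all runs therefore satisfies (6). All coefficients come from rational linear algebra, and each table entry is a sum of $O(N)$ numbers of length $\mathrm{poly}$. The total time is $K^r\,\mathrm{poly}=\delta^{-r/2}\,\mathrm{poly}$. ∎

### B. Proof of Lemma 3

Put $\gamma'=(1+\delta)\gamma$. Since $H_\gamma\succeq(\gamma-\underline\gamma)C_s\succeq\frac12\delta\gamma C_s$, we have $H_{\gamma'}\preceq3H_\gamma$. Hence $|y|_\gamma^2\le3|y|^2_{\gamma'}$.

Let $(\pi,\Delta)$ attain $\phi^\sigma(\bar u,\gamma')$. By optimality, $L_\pi$ and $L$ have a common value $L_0$ at $\bar x^\sigma+\Delta$. Put
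$$\psi_t=\pi_t^T\big(F_0(x_t^\sigma+\Delta_t)+G_0\big)\le L_0 .$$
Replacing $\pi_t$ by zero gives another vertex, and changes the optimal value by
$$\max_w\big[-\tfrac12w^TH_{\gamma'}w-\psi_t-y_t^Tw\big]=\tfrac12|y_t|^2_{\gamma'}-\psi_t .$$
This change is nonpositive, so $|y_t|^2_\gamma\le6L_0$ for every $t$. Now (6) gives
$$\phi^\sigma_{\hat\pi}(\bar u,\gamma)\ge(1-\delta/2)L_0-\gamma c(\Delta)\ge\frac{L_0-\gamma'c(\Delta)}{1+\delta}=\frac{\phi^\sigma(\bar u,\gamma')}{1+\delta},$$
where we used $\delta\le1$ and $L_0\ge0$. ∎

### C. Proof of Lemma 4

Fix $x_0\ne0$, and take $l_c$ so large that $\mathcal U'=\mathcal U^N$. Put $\varepsilon=S^2/2$. At stage $t$, give the rows $\pm f^T$ the penalty weight $S^2\lambda_t$, and give all other rows weight zero.

The disturbance-free predictions have norm $2^{O(N)}$, and $\|\Delta\|^2_{\bar Q}\le\underline\gamma c(\Delta)$ on $\mathcal S$. Hence there is a computable $M_1$ of polynomial length, independent of $S\ge1$, such that
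$$\Big|L(\bar u,\bar x^1+\Delta)-S^2\sum_t\lambda_t|f^T\Delta_t|\Big|\le M_1\big(S^2+c(\Delta)\big)$$
for all $\bar u\in\mathcal U^N$ and $\Delta\in\mathcal S$.

The ambiguity set consists of all laws with $\mathbb E\,2c(\Delta)\le S^2$. By homogeneity and Jensen's inequality, the largest expectation of $\sum_t\lambda_t|f^T\Delta_t|$ is $S\mu$, attained by a point mass. Thus $|J^*/S^3-\mu|\le2M_1/S$. Take $S\ge2M_1/\kappa$. ∎

### D. Proof of Proposition 2

We read (3) as the evolution of a register $X\in\mathbb R^r$, initially zero. For each $i$ with $d_i\ge1$, it has $d_i$ cells. Cell $(i,k)$ holds the latest $v^i_t$ with $t\equiv k\pmod{d_i}$. At stage $t$, cell $(i,t\bmod d_i)$ is *due*, and its content changes from $v^i_{t-d_i}$ to $v_t^i$. Every cell is due at least once in any $r$ consecutive stages.

The coordinates of $\Delta_t$ are exactly the old contents of all cells and the new values $v_t^i$. Equations on $\Delta_t$ alone can therefore prescribe the new values as linear functions of the old register. The *default* rule is $v_t^i=v^i_{t-d_i}$ for $d_i\ge1$, and $v^i_t=0$ for $d_i=0$. It leaves $X$ unchanged. We use two other operations.

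*Overwrite.* Wait until a chosen cell is due, and set it to a chosen linear combination of all cells. Apply the default rule everywhere else. This multiplies $X$ by any given matrix that differs from the identity in one row.

*Injection.* Wait until cell $(1,0)$, which we number first, is due. Leave $v^1_t$ free and apply the default rule for $i\ne1$. Write $f_0=f^T\xi_0^1$, $f_1=f^T\xi^1_{d_1}$ and $\zeta=f^T\Delta_t$. Since $f_0\ne0$, we may take $\zeta$ as the free variable. Solving for $v^1_t$ gives
$$X\mapsto ZX+\zeta\,\mathbf e_1/f_0,$$
where $Z$ differs from the identity only in its first row, and $Z_{11}=-f_1/f_0\ne0$. Follow this with the overwrite $Z^{-1}$. The net effect is $X\mapsto X-\zeta\,\mathbf e_1/f_1$.

For each $j$, Gaussian elimination gives an invertible $G_j$ with $G_jq_j=-\mathbf e_1/f_1$. It is a product of at most $r+1$ row additions and scalings, and so is its inverse. Perform $G_j$, then an injection at a stage $t_j$, and then $G_j^{-1}$. This takes $O(r^2)$ stages and maps $X$ to $X+\zeta_jq_j$.

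After all $m$ blocks, the sequences that satisfy the imposed equations correspond bijectively to the vectors $\zeta\in\mathbb R^m$, and $X=\sum_j\zeta_jq_j$. Add one last stage with the default rule and the equations $X=0$. Let $\Theta_t$ collect the equations of stage $t$, extended rationally from $\mathcal R$ to $\mathbb R^{n_x}$. ∎

### E. Proof of Proposition 3

Put $d=d_1$, and extend the basis of Lemma 1 to a rational basis of $\mathbb R^{n_x}$. Let $x^{(k)}$ be the coordinate along $\xi_k^1$, and let $x'$ collect the remaining coordinates. Define $f$ and $W\succ0$ by
$$f^Tx=x^{(0)}-2x^{(d)},\qquad \|x\|_W^2=2\big(x^{(0)}-x^{(d)}\big)^2+\frac1{d+1}\sum_{k=0}^d\big(x^{(k)}\big)^2+\|x'\|^2 .$$
Choose an integer $M$ with $MW\succ ff^T$. By rational diagonalization and the four-square theorem, $MW-ff^T=\sum_ig_ig_i^T$ for finitely many rational vectors $g_i$. Let $F_0$ have the rows $\pm f^T$ and $\pm g_i^T$, and let $G_0=-\mathbf 1$. With $C=I$, we get $W_t=2MW$.

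Given positive integers $\nu_1,\dots,\nu_m$, take $N=md$ and $\lambda_{jd}=2^{j-m}\nu_j$, with all other $\lambda_t$ zero. In (9), it is optimal to set $v^i=0$ for $i\ne1$. Writing $v=v^1$ and comparing coefficients, we then find
$$\sum_{t=1}^N\|\Delta_t\|_W^2=\sum_{t=1}^N(v_t-2v_{t-d})^2+\sum_{k=0}^{d-1}\Big(1+\frac{k+1}{d+1}\Big)v_{N-k}^2 .$$
The residue classes modulo $d$ decouple, and only the multiples of $d$ enter the objective.

Put $\zeta_j=v_{jd}-2v_{(j-1)d}$, $o_j=2^{m-j}$ and $\kappa=(d+2)/(d+1)$. Then $v_N=o^T\zeta$, so the remaining quadratic form is $\zeta^T(I+\kappa oo^T)\zeta$. The Sherman–Morrison formula gives
$$2M\mu^2=\sum_t\lambda_t^2-\frac{\kappa}{1+\kappa\|o\|^2}\ \min_{s\in\{-1,1\}^m}\Big(\sum_js_j\nu_j\Big)^2 .$$
The subtracted term is zero if the $\nu_j$ can be split into two parts of equal sum, and is at least $4^{-m}$ otherwise. By Lemma 4, a $\delta$-solution with polynomially bounded $\log(1/\delta)$ therefore decides Partition, which is NP-complete [19]. ∎
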